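# A Complete Logic of Actual Causality and Defaults

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that the effect of any number of unmentioned variables on a set of Halpern–Pearl causal judgments can be reproduced by polynomially many variables. This holds for the Halpern–Pearl definition itself and for two standard ways of combining it with normality. As a consequence, it is decidable whether a claim of actual causality follows from partial information about the structural equations and the defaults, even if the set of variables is unknown. The problem is shown to be coNEXP-complete. Moreover, the known axioms for counterfactuals and for defaults, together with one new rule, are shown to be sound and complete. This answers a question raised by Halpern in 2008.

## 1 Introduction

People who argue about causes rarely have a complete model. A court may know that a doctor was assigned to a patient, that assigned doctors typically treat their patients, and that treatment would have helped. It does not know the equations for the rest of the hospital, or even which variables they involve. Yet the definition of actual causality due to Halpern and Pearl (2005) (HP from now on) applies only once all the variables and equations have been listed. Halpern's (2008) extension of it also needs a ranking of all worlds by normality. Halpern ended that paper by asking for a logic that would determine which causal statements follow from partial information about the equations and the defaults. He suggested combining his axioms for counterfactuals (Halpern 2000) with the KLM axioms for defaults (Kraus, Lehmann, and Magidor 1990).

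The main obstacle is the variables that go unmentioned. For counterfactuals they are harmless, since they can be substituted out of the equations. For actual causality they are not. Suppose that Suzy and Billy throw rocks at a bottle, and either throw would shatter it. In the obvious three-variable model, both throws are causes. If we add variables recording whose rock hits, then Billy's throw can cease to be a cause, although no counterfactual about the original variables changes. Halpern (2016) showed that a verdict can keep alternating forever as variables are added. It is therefore not clear that any finite search can tell us whether a causal claim follows from what we know.

This paper has two parts. First, I show that few variables are ever needed. Take any model, any $n$ of its variables with at most $d$ values each, and any $k$ causal statements about them. All the other variables can be replaced by $O(n^3\log^2(nd(k+2)))$ new ones without changing the truth of these statements. Counterfactuals, defaults, and descriptions of the equations in terms of the $n$ variables are also preserved. Causes may be conjunctions, and effects may be arbitrary Boolean combinations.

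Second, I use this to obtain a complete axiomatization and the exact complexity of the logic that Halpern asked for. The first result also bears on whether normality is needed at all. Blanchard and Schaffer (2017) argue that the examples motivating it really call for better models. It turns out to be decidable whether a given list of verdicts can be obtained by adding variables instead.

I end this introduction with some related work. The complexity of checking causality in a *given* model is known (Eiter and Lukasiewicz 2002; Aleksandrowicz et al. 2017). Aguilera-Ventura et al. (2025) express Halpern's (2015) modified definition in a conditional logic and study model checking. Ibeling and Icard (2019) study logics of counterfactuals and causal influence with unboundedly many variables, but without actual causality or defaults. Marginalization is known to preserve counterfactuals (Bongers et al. 2021), and Rosset, Gisin, and Wolfe (2018) bound the ranges of latent variables in probabilistic networks. I know of no earlier small-model, decidability, or completeness theorem for a logic of HP causality with unmentioned variables.

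Section 2 reviews the definitions, and Section 3 introduces the language. Section 4 states the bound on the number of variables, and Section 5 applies it. I conclude in Section 6. Proofs are in the appendix.

## 2 Causal Models and Actual Causes

A *causal model* has finitely many exogenous and endogenous variables, each with a finite range. Each endogenous variable has an equation giving its value as a function of the other variables. Models are *acyclic*: the endogenous variables have a *causal order* in which no equation depends on a later variable. A *context* $u$ assigns values to the exogenous variables, and a *world* assigns values to the endogenous ones. The unique solution of the equations in context $u$ is the *actual world* $s_u$.

An *extended causal model* also has a ranking $\kappa$, which maps worlds to natural numbers. Worlds of lower rank are more normal. A *setting* $(M,u)$ is an extended causal model together with a context. A world $s$ is *admissible* if $\kappa(s)\le\kappa(s_u)$.

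An *event* is a Boolean combination of formulas $X=x$, where $X$ is endogenous. I write $\kappa(\varphi)$ for the least rank of a world satisfying the event $\varphi$. An *intervention* $\beta$ is a partial assignment to the endogenous variables. It replaces the equations of the variables it sets by constants. The formula $[\beta]\varphi$ says that $\varphi$ holds in the resulting world.

A *variation* of $\beta$ is obtained by extending $\beta$ with the actual values of all the variables it does not set, and then restricting to an arbitrary set of variables. A *freeze* is a variation of the empty intervention; it holds some variables at their actual values.

**Definition 2.1:** $\vec X=\vec x$ is a *cause* of $\varphi$ in $(M,u)$ if the following conditions hold.

- **AC1.** $\vec X=\vec x$ and $\varphi$ are true in $s_u$.
- **AC2.** There is an intervention $(\vec X\leftarrow\vec x',\vec W\leftarrow\vec w)$, called a *witness*, with $\vec W$ disjoint from $\vec X$, such that
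  - (a) $[\vec X\leftarrow\vec x',\vec W\leftarrow\vec w]\neg\varphi$ holds;
  - (b) $[\vec X\leftarrow\vec x,\gamma]\varphi$ holds for every variation $\gamma$ of $\vec W\leftarrow\vec w$;
  - (c) the witness satisfies a normality condition.
- **AC3.** No proper subset of $\vec X$ satisfies AC1 and AC2. ∎

I consider three versions of (c).

- The *plain definition* (Halpern and Pearl 2005) imposes no condition.
- The *contingency definition* (Halpern 2008) requires some admissible world to satisfy $\vec X=\vec x'\wedge\vec W=\vec w$.
- The *outcome definition* (Halpern and Hitchcock 2015, specialized to rankings) requires the world that results from the witness to be admissible.

All the theorems below hold for each version. (In Halpern (2008), worlds also assign values to the exogenous variables. The proof for the contingency definition is unaffected by this, since it uses only the endogenous parts of admissible worlds and the numbers $\kappa(s_u)$ and $\kappa(\varphi)$.)

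## 3 A Language for Partial Knowledge

Fix a stock of endogenous variables containing infinitely many with range $\{0,\dots,d-1\}$ for each $d\ge2$. A *formula* is a Boolean combination of the following *basic formulas*, where $\varphi$ and $\psi$ are events. Equations are always evaluated in the given context.

| Basic formula | Meaning |
|---|---|
| $[\beta]\varphi$ | As above. If $\beta$ is empty, I just write $\varphi$. |
| $[\![\beta]\!]\varphi$ | $[\beta,\gamma]\varphi$ holds for every freeze $\gamma$ of variables not set by $\beta$. |
| $\mathrm{Eq}(\vec Y;\varphi)$ | $\varphi$ holds in every world that satisfies the equations for $\vec Y$. |
| $\mathrm{Pa}(Y;\vec P)$ | The equation for $Y$ depends only on the variables $\vec P$. |
| $\varphi\Rightarrow\psi$ | $\psi$ holds in all the $\varphi$-worlds of least rank. |
| $\Diamond\varphi$ | $\varphi$ holds in some admissible world (cf. Boutilier 1994). |
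| $\mathrm{Cause}(\vec X=\vec x,\varphi)$ | $\vec X=\vec x$ is a cause of $\varphi$. |

With Eq and Pa we can give an equation completely, constrain it, or describe part of the causal graph. The formula $[\![\beta]\!]\varphi$ is a single-context version of Halpern's (2008) strong sufficiency. It also expresses the modified HP definition, whose AC2 says that $\neg[\![\vec X\leftarrow\vec x']\!]\varphi$ holds for some $\vec x'$.

A formula is *valid* if it is true in every setting whose endogenous variables **include** those that it mentions. Thus a conclusion follows from some premises exactly if the corresponding implication is valid.

**Example 3.1:** Let $A$, $T$, and $S$ be binary variables saying that a doctor is assigned to a patient, that she treats him, and that he stays sick. Consider the premises
$$A=1\wedge T=0\wedge S=1,\qquad [T\leftarrow1](S=0),\qquad (A=1)\Rightarrow(T=1).$$
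Under the contingency definition they imply $\mathrm{Cause}(T=0,S=1)$, whatever else the model contains. The default supplies an admissible world where $T=1$, so $T\leftarrow1$ is a witness. If $T'$ says that another doctor treats him, then $\neg\Diamond(T'=1)$ implies that $T'=0$ is not a cause. ∎

**Example 3.2:** Take as premises all the counterfactuals true in the model where Suzy and Billy throw ($ST=BT=1$) and the bottle shatters according to $BS=\max(ST,BT)$. Use the plain definition. As the introduction shows, it does not follow that Billy's throw is a cause, and the same goes for Suzy's. Reasoning only about the mentioned variables is thus unsound.

It does follow that at least one throw is a cause. Suppose that $(BT\leftarrow0,ST\leftarrow0)$ is not a witness for Billy's throw. Then AC2(b) fails, so $[BT\leftarrow1,ST\leftarrow0,\gamma](BS=0)$ holds for some freeze $\gamma$. This intervention is a witness for Suzy's throw. ∎

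## 4 Dealing with Unmentioned Variables

For $n\ge1$, $d\ge2$, and $k\ge0$, let
$$m=m(n,d,k)=\lceil 12\,n\log_2(2nd(k+2))\rceil .$$

**Theorem 4.1:** *Let $V$ be a set of $n$ endogenous variables of a setting $(M,u)$, each with at most $d$ values. Let $\Gamma$ be a set of at most $k$ Cause formulas over $V$. There is a setting $(M',u')$ such that*

1. *its endogenous variables are those in $V$ and exactly $6nm^2$ others, each of the latter having $2^{m^2}$ values;*
2. *it agrees with $(M,u)$ on the formulas in $\Gamma$, and on all basic formulas over $V$ of the other six kinds.*

The bound does not depend on $M$. Up to equivalence there are only finitely many Cause formulas over $V$, so we can preserve all of them at once, with a bound exponential in $n$.

To see the difficulty, suppose that $X=x$ is not a cause of $\varphi$. Then every candidate witness that passes AC2(a) and (c) is defeated by one of its variations, and these variations may use unmentioned variables. If we keep those variables, they give rise to new candidates. Defeating the new candidates may require yet more variables, and so on. The proof avoids this regress by replacing the unmentioned variables with small simulators. Every relevant intervention on a simulator is matched by an intervention in $M$ that has the same result and is at least as hard to defeat.

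The number of extra variables must grow at least linearly. Let $V=\{X,Y_1,\dots,Y_{n-1}\}$, with equations $X=0$, $Z_i=X$, and $Y_i=X(1+Z_i)$. After $X\leftarrow1$, each value of $\vec Y$ in $\{1,2\}^{n-1}$ results from some freeze. Freezing $Y_i$ itself gives it the value 0. So any setting that agrees with this one on the formulas $[\![X\leftarrow1]\!]\varphi$ has at least $n-1$ variables outside $V$.

Now consider whether normality can be traded for extra variables. Following Halpern (2016), a *conservative extension* of a causal model has the same contexts and more endogenous variables, and satisfies the same counterfactuals about the old variables.

**Corollary 4.2:** *Let $M$ be a causal model with $n$ endogenous variables, each with at most $d$ values. For each context, prescribe truth values for at most $k$ Cause formulas over these variables. If some conservative extension of $M$ yields these truth values under the plain definition, then one with $6nm^2$ added variables, each with $2^{m^2}$ values, does so. In particular, it is decidable whether such an extension exists.*

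## 5 Axioms and Complexity

Let $U$ be a finite set of variables containing those of a formula $\theta$. If $U$ is known to be the set of *all* endogenous variables, then $\theta$ can be rewritten using only counterfactuals and defaults. Identify a world $s$ on $U$ with the conjunction that describes it. Then:

- $s$ says that $s$ is actual, and $[\beta]s$ says that $\beta$ results in $s$;
- $[s|_{U-\{Y\}}](Y=y)$ says that the equation for $Y$ returns $y$ on $s$;
- $\neg((\varphi\vee s)\Rightarrow\neg\varphi)$ says that some $\varphi$-world has rank at most $\kappa(s)$.

Each of the other basic formulas is defined from these by quantifying over worlds and interventions on $U$. Let $\theta^U$ be the result of writing out these quantifiers as conjunctions and disjunctions.

The system AX consists of the following axioms and rules.

- **Prop.** Propositional tautologies and modus ponens.
- **CF.** Halpern's (2000) axioms $\mathrm{AX}^+_{\rm rec}$ for counterfactuals in acyclic models, for every finite set of variables and a single context.
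- **KLM.** The axioms for rational defaults, with a consistency axiom:
  1. $\varphi\Rightarrow\varphi$;
  2. $(\varphi\Rightarrow\psi)\to(\varphi'\Rightarrow\psi')$, if $\varphi$ is equivalent to $\varphi'$ and $\psi$ entails $\psi'$;
  3. $(\varphi\Rightarrow\psi)\wedge(\varphi\Rightarrow\chi)\to(\varphi\Rightarrow\psi\wedge\chi)$;
  4. $(\varphi\Rightarrow\chi)\wedge(\psi\Rightarrow\chi)\to(\varphi\vee\psi\Rightarrow\chi)$;
  5. $(\varphi\Rightarrow\psi)\wedge(\varphi\Rightarrow\chi)\to(\varphi\wedge\psi\Rightarrow\chi)$;
  6. $(\varphi\Rightarrow\chi)\wedge\neg(\varphi\Rightarrow\neg\psi)\to(\varphi\wedge\psi\Rightarrow\chi)$;
  7. $\neg(\varphi\Rightarrow\neg\varphi)$, if $\varphi$ is satisfiable.
- **Exp.** From $\theta^U$ infer $\theta$. Here $\theta$ has $n$ variables, with at most $d$ values each, and $k$ Cause subformulas. The set $U$ consists of the variables of $\theta$ and $6nm^2$ fresh variables with $2^{m^2}$ values each.

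Exp says that we may reason as if we knew all the variables, provided that we first add enough variables about which nothing is assumed. By Example 3.2, the rule would be unsound without the fresh variables.

**Theorem 5.1:** *A formula is valid if and only if it is provable in AX.*

In measuring the size of a formula, I include the sizes of the ranges, written in binary.

**Theorem 5.2:** *The validity problem is coNEXP-complete. It is hard even for formulas $\delta\to\neg\mathrm{Cause}(X=0,O=0)$, where $\delta$ is a satisfiable conjunction of Eq and Pa formulas.*

The substance of Theorem 5.2 is the upper bound. The lower bound comes from having to guess unknown equations, which also leads to NEXP-hardness in probabilistic causal logics (Bläser et al. 2025).

## 6 Discussion

Actual causality depends on the choice of variables, but that dependence has a bounded form. Any list of verdicts that can be obtained by refining a model can be obtained with polynomially many extra variables. This is what makes it possible to reason completely about causes from partial knowledge.

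Several questions remain. The premise of Exp is exponentially long, and it would be useful to find fragments with short proofs. Formulas here are evaluated in one context, so the language does not contain Halpern's (2008) causal NESS test, which quantifies over contexts. Nor does it allow Cause to occur inside another operator. Finally, there is a gap between the linear lower bound and the roughly cubic upper bound on the number of extra variables.

## A Appendix: Proofs

Sections A.1–A.3 prove Theorem 4.1. Section A.4 proves the remaining results.

### A.1 Traces

Add a one-valued variable to $M$ and to $V$, last in the causal order. It affects nothing and is deleted at the end. List $V$ in causal order as $V_1,\dots,V_r$, where $r=n+1\le 2n$. Call these variables *visible* and the other endogenous variables *hidden*. *Layer* $i$ consists of the hidden variables after $V_{i-1}$ and before $V_i$. Rename values so that every hidden variable has actual value 0. Put
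$$t=d^{2r},\qquad \Lambda=rd(k+2),\qquad\text{so that}\quad 2^m\ge\Lambda^{6r}.$$

For an intervention $\alpha$ on the hidden variables, $\alpha^i$ is its restriction to layer $i$, and $\alpha^{\ge i}$ is its restriction to layers $i,\dots,r$. Variations of a hidden intervention are understood to set only hidden variables. Likewise, variations of an intervention on one layer stay within that layer.

The *trace* of a world is the pair $(v,\nu)$, where $v$ is its visible part and $\nu_i$ is the value that the equation for $V_i$ returns on it. There are at most $t$ traces. Let $s(\alpha,v)$ be the world that results from $\alpha$ and $V\leftarrow v$. Define
$$A(\alpha)=\{\text{trace of }s(\alpha,v): v\text{ arbitrary}\},\qquad T(\alpha)=\bigcup_{\gamma\text{ a variation of }\alpha}A(\gamma).$$

A trace $(v,\nu)$ *fits* a visible intervention $\beta$ if $v$ extends $\beta$ and $\nu_i=v_i$ whenever $\beta$ does not set $V_i$. Exactly one trace in $A(\alpha)$ fits $\beta$, namely that of the world resulting from $\alpha\cup\beta$.

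Consider a candidate witness, for a visible cause and effect, with hidden part $\alpha$ and visible part $\beta$. AC2(a) says that $\varphi$ fails at the trace in $A(\alpha)$ that fits $\beta$. AC2(b) says that $\varphi$ holds at each trace in $T(\alpha)$ that fits one of a family of visible interventions. This family depends only on $\vec X$, $\beta$, and the actual visible values. Hence **AC2(b) remains true if $T(\alpha)$ is replaced by a subset.**

For the $j$th formula $\mathrm{Cause}(\vec X=\vec x,\varphi)$ in $\Gamma$, choose a minimal subset of $\vec X$ that satisfies AC1 and AC2, if there is one, and choose a witness for it. Let $\alpha_j$ be the hidden part of this witness. For all other $j\in\{0,\dots,k\}$, including $j=0$, let $\alpha_j=\emptyset$.

I use primes for notions computed in $M'$. A *counterpart* of a witness is a witness in the other model, for the same cause and effect, with the same visible part. It suffices to build $M'$, within the size bounds, so that:

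- **(i)** $A'(\emptyset)=A(\emptyset)$, $T'(\emptyset)=T(\emptyset)$, and the worlds of the two models have the same set of traces.
- **(ii)** The actual worlds have the same rank, and $\kappa'(v)=\kappa(v)$ for every visible assignment $v$.
- **(iii)** Every chosen witness has a counterpart in $M'$.
- **(iv)** Every witness in $M'$ for a visible cause and effect has a counterpart in $M$.

Indeed, $A(\emptyset)$ determines the actual visible values and the formulas $[\beta]\varphi$. Together with $T(\emptyset)$ it determines the formulas $[\![\beta]\!]\varphi$. The set of all traces determines Eq and Pa, and (ii) determines $\Rightarrow$ and $\Diamond$. If a formula in $\Gamma$ is true in $M$, then it is true in $M'$, by (iii) for AC2 and (iv) for AC3. If it is true in $M'$, then $\vec X$ satisfies AC1 and AC2 in $M$ by (iv). The chosen minimal subset satisfies them in $M'$ by (iii), so it equals $\vec X$, and the formula is true in $M$.

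The exact sizes are obtained by *padding*. Add variables with constant equation 0 that the other equations and the ranking ignore. Give the hidden variables extra values that all equations and the ranking treat as 0. Deleting the added variables and replacing the added values by 0 maps witnesses onto witnesses and preserves traces and ranks. So padding changes no formula over $V$.

### A.2 The contingency definition

**Tokens.** Choose a set $J$ of *tokens*, distinct from 0 and 1. Each token $j$ comes with a total hidden assignment $h_j$ and a restriction $\eta_j$ of it. A *live* token also comes with a visible assignment $v_j$ such that $(h_j,v_j)$ is admissible. The tokens are:

- for each chosen witness, a live token, where $\eta_j$ is its hidden part and $(h_j,v_j)$ is an admissible world extending the witness;
- for each $v$ that occurs in an admissible world, a live token with $v_j=v$ and $\eta_j=\emptyset$;
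- for each trace of $M$, a token that is not live, where $\eta_j=h_j$ is the hidden part of a world with that trace.

Thus $|J|\le(k+2)t$. For each hidden intervention $\alpha$, fix a set $K(\alpha)$ of at most $t+1$ variations of $\alpha$, including $\alpha$, such that $T(\alpha)=\bigcup_{\gamma\in K(\alpha)}A(\gamma)$. Let
$$L_{ij}=\{\eta_j^{\ge i}\}\cup\{\gamma^{\ge i}:\gamma\in K(h_j^{\ge i})\}.$$
Every member of $L_{ij}$ is a restriction of $h_j^{\ge i}$. Let $Z_i$ consist of all freezes of the form $\gamma^i$, where $\gamma\in K(\alpha)$ and $\alpha$ is empty or belongs to some $L_{i'j}$. Then
$$|Z_i|\le(t+1)\bigl(1+r|J|(t+2)\bigr)\le2r(k+2)t^3\le2^m.$$

**The model.** Replace layer $i$ by a set $B_i$ of $m$ variables, followed by an $m\times m$ array $C_i$ of variables. All have range $\{0,1\}\cup J$. The equation of a variable in $B_i$ returns 0 if $V_1,\dots,V_{i-1}$ have their actual values, and 1 otherwise. The equation of a variable in $C_i$ returns 1 if some variable in $B_i$ holds a token, and 0 otherwise.

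Fix the following surjections:

- $z_i$, from subsets of $B_i$ onto $Z_i$, with $z_i(\emptyset)=\emptyset$;
- $\lambda_{ij}$, from sets of columns onto $L_{ij}$, sending $\emptyset$ to $\eta_j^{\ge i}$ and the set of all columns to $h_j^{\ge i}$;
- $\mu_\alpha$, from sets of rows onto $K(\alpha)$, with $\mu_\alpha(\emptyset)=\alpha$.

The values of the new variables encode a hidden intervention $\delta$ of $M$. Let $e$ be least such that $B_e$ holds a token, with $e=r+1$ if there is none. For $i<e$, let $\delta^i$ be $z_i$ of the set of variables in $B_i$ with value 0. If $e\le r$, let $j$ be the first token in $B_e$, and put
$$\alpha=\lambda_{ej}(\text{columns of }C_e\text{ holding a token}),\qquad \delta^{\ge e}=\mu_\alpha(\text{rows of }C_e\text{ holding a }0)^{\ge e}.$$
The new equation for $V_i$ returns the value $\nu_i$ in the trace of $s(\delta,v)$. This depends only on $\delta^1,\dots,\delta^i$ and $v_1,\dots,v_{i-1}$, so $M'$ is acyclic. It meets the size bounds.

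I use the following observation throughout. Suppose that $i<e$ and an intervention sets exactly the subset $R_i$ of $B_i$ to 0. Then traces can be computed as if $\delta^i=z_i(R_i)$. This is literally true unless $V_1,\dots,V_{i-1}$ have their actual values. In that case, layers $1,\dots,i$ of $M$ take their actual values whichever freezes are applied.

In particular, $A'(\emptyset)=A(\emptyset)$, and all the new variables have actual value 0.

Let $\rho=\kappa(s_u)$. Give the actual world of $M'$ rank $\rho$. For each live $j$, give rank $\kappa(v_j)$ to the world with visible part $v_j$ in which all new variables hold $j$. Give every other world with visible part $v$ rank $\max(\kappa(v),\rho+1)$. Then (ii) holds.

**Proof of (i) and (iii).** A freeze in $M'$ encodes a freeze in $M$, and each member of $K(\emptyset)$ is obtained by freezing suitable sets $R_i$. So $T'(\emptyset)=T(\emptyset)$.

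Let $\omega_j$ set all the variables in $B_1,\dots,B_r$ to $j$. It encodes $\eta_j$, so $A'(\omega_j)=A(\eta_j)$. Every trace of $M$ therefore occurs in $M'$, and the converse is immediate. This proves (i).

A variation of $\omega_j$ sets no variable of any $B_i$ to 0, and puts no token in any $C_i$. So it acts as the empty intervention on the layers before $e$, and as a variation of $\eta_j$ on the rest. Hence $T'(\omega_j)\subseteq T(\eta_j)$. If $j$ is the token of a chosen witness, the admissible world for $j$ in $M'$ extends both $\omega_j$ and the visible part of that witness. This proves (iii).

**Proof of (iv).** Consider a witness in $M'$ with hidden part $\omega$ and visible part $\beta$. A witness cannot set only actual values. So there is a live $j$ such that $v_j$ extends $\beta$ and $\omega$ assigns only the value $j$.

Suppose first that $\omega$ sets no variable in any $B_i$. Then $A'(\omega)=A(\emptyset)$ and $T'(\omega)\supseteq T(\emptyset)$, as above. So $\beta$ is a counterpart.

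Otherwise, let $e$ and $\alpha$ be as in the encoding of $\omega$. No variable in $C_e$ has value 0 under $\omega$, so $A'(\omega)=A(\alpha)$. The admissible world $(h_j,v_j)$ extends $\alpha\cup\beta$. It remains to show that $T(\alpha)\subseteq T'(\omega)$.

Let $\gamma\in K(\alpha)$. For $i<e$ we have $\gamma^i\in Z_i$, and $\omega$ does not set $B_i$, so a variation of $\omega$ can encode $\gamma^i$ by freezing. Keep the tokens in $B_e$. There are two cases.

- Every row of $C_e$ has a variable that $\omega$ does not set. Keep the tokens in $C_e$, and freeze one variable in each row of a set that $\mu_\alpha$ maps to $\gamma$.
- $\omega$ sets an entire row. Then $\alpha=h_j^{\ge e}$, so $\gamma^{\ge e}\in L_{ej}$. Keep the tokens of that row in a set of columns that $\lambda_{ej}$ maps to $\gamma^{\ge e}$, and set nothing else in $C_e$.

In either case, the variation has the traces $A(\gamma)$. So $\alpha\cup\beta$ is a counterpart. ∎

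### A.3 The plain and outcome definitions

In A.2, the ranking limited the interventions that had to be matched. Now every intervention on the new variables must be matched.

An *input* of layer $i$ is an assignment to all the endogenous variables of $M$ that precede it. An *output* is an assignment to the layer itself. A world $s$ has an input $b_i(s)$ and an output $g_i(s)$ at each layer. For an intervention $\gamma$ on layer $i$, let $\gamma(b)$ be the output it produces on input $b$. Thus $\emptyset(b)$ is the output prescribed by the equations. For $0\le j\le k$, let
$$D_j(b)=\{\gamma(b):\gamma\text{ is a variation of }\alpha_j^i\}.$$

For each input $b$, order the outputs lexicographically. At the first variable where two outputs differ, the value prescribed by its equation comes first, and the other values follow in a fixed order. Call this order $\le_b$. (It prefers late violations of the equations, in the spirit of Lewis (1979).) The least output is $\emptyset(b)$. Regarding an output $g$ as an intervention, we have
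$$\gamma(b)\le_b g\quad\text{for every variation }\gamma\text{ of }g. \tag{1}$$
This is because $\gamma$ is a restriction of $g$, so the first variable where $\gamma(b)$ and $g$ differ follows its equation in $\gamma(b)$.

**The worlds to keep.** For $\sigma\in\{0,\dots,k,*\}^r$, say that $s$ *obeys* $\sigma$ if $g_i(s)\in D_{\sigma_i}(b_i(s))$ whenever $\sigma_i\ne*$. The worlds that obey $\sigma$ and have a given trace $\tau$ share their visible part. They therefore form a tree of depth $r$, whose internal nodes are inputs and whose edges are outputs. At each node $b$, keep only the $r$ least edges under $\le_b$, or all of them if there are fewer. Let $S_{\sigma,\tau}$ be the set of surviving worlds. It is nonempty if the original tree is. The next lemma is a representative-set argument of the kind introduced by Monien (1985).

**Lemma A.1:** *Let $s$ obey $\sigma$ and have trace $\tau$. Mark at most one input of each layer. There is $s^*\in S_{\sigma,\tau}$ such that, whenever $c=b_i(s^*)$ is marked, we have $c=b_i(s)$ and $g_i(s^*)\le_c g_i(s)$.*

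**Proof:** If $s$ survives, take $s^*=s$. Otherwise, follow $s$ to its first deleted edge. There are $r$ smaller edges at that node that survive. At most $r-1$ inputs of later layers are marked, so one of these edges has no marked input below it. Take that edge and continue to any surviving leaf. ∎

Let $S$ consist of all the sets $S_{\sigma,\tau}$, the actual world, and a world of least rank for each visible assignment. Then
$$|S|\le(k+2)^r\,t\,r^r+t+1\le2\Lambda^{2r}<2^m.$$

Fix a layer $i$. Let $N=\{b_i(s):s\in S\}$ and $G=\{g_i(s):s\in S\}$, and let $b^0\in N$ be the actual input. Note that $D_0(b^0)=\{\emptyset(b^0)\}$.

A *block* is a sequence of new variables, whose equations depend on an input $b$ and on earlier variables of the block, together with a rule that computes an output from $b$ and their values. For an intervention $\omega$ on the block, let $\omega\langle b\rangle$ be the resulting output. Let $O(\omega,b)$ be the set of outputs under the variations of $\omega$, where 0 is taken as the actual value of each variable.

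**Lemma A.2:** *There is a block of at most $3m^2$ variables, each with at most $2^{m^2}$ values, with the following properties.*

- **(a)** *With no intervention, all its variables have value 0 on input $b^0$.*
- **(b)** *There are interventions $\omega_0=\emptyset,\omega_1,\dots,\omega_k$ such that $\omega_j\langle b\rangle=\alpha_j^i(b)$ and $O(\omega_j,b)\subseteq D_j(b)$ for all $b$, and $O(\omega_j,c)\supseteq D_j(c)\cap G$ for all $c\in N$.*
- **(c)** *There is an intervention $\omega_*$ such that $O(\omega_*,c)\supseteq G$ for all $c\in N$.*
- **(d)** *For every $\omega$ and $b$, there is an intervention $\gamma$ on layer $i$ such that $\gamma(b)=\omega\langle b\rangle$ and one of the following holds.*
  - **(d1)** *For some $j$, $\gamma$ has the same variations as $\alpha_j^i$, and $O(\omega,c)\supseteq D_j(c)\cap G$ for all $c\in N$.*
  - **(d2)** *$O(\omega,c)\supseteq G$ for all $c\in N$, with at most one exception. For the exceptional $c$, $O(\omega,c)$ contains every $g\in G$ such that $g\le_c\gamma'(c)$ for some variation $\gamma'$ of $\gamma$.*

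**Proof:** *The variables.* The block is divided into stages. First come four *control* stages with one variable each, whose values I write $x_1,\dots,x_4$. Then come a *guard* stage and $m$ *digit* stages, with $2m+1$ variables each.

The *label* $\ell$ of an input $b$ is $b$ itself if $b\in N$, and $\bot$ otherwise. The *state* before stage $p$ is $(\ell,n_1,\dots,n_{p-1})$. Here the *count* $n_q$ is the number of variables in stage $q$ whose value differs from the state before stage $q$.

The range of a variable consists of the possible states before its stage, together with *tokens* $1,\dots,k$. Its equation returns the current state, which I call its *expected* value. The states $(b^0,0,\dots,0)$ are identified with the value 0, which gives (a). All other states are *names*. An unexpected name is *stray*. A range has at most $2^m\cdot2^4(2m+2)^m+k\le2^{m^2}$ elements.

*The output.* The control variables select a *menu* of outputs by the first applicable rule below. Here $\emptyset(\bot)$ denotes an arbitrary fixed output.

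1. If $x_1,x_2$ are names $(c),(c,0)$ with $c\ne\ell$, and $x_4$ either is not stray or equals $(c,0,0,0)$, the menu is $\{\emptyset(c)\}$.
2. If one of $x_2,x_3,x_4$ is stray, or if $x_2$ is a token and $x_3$ is unexpected and different from $x_2$, the menu is $G$. In this case, call the menu and the state before the guard stage *open*.
3. If $x_2=x_3$ is a token $j$, the menu is $\{\alpha_j^i(b)\}$.
4. If $x_2$ is a token $j$, the menu is $D_j(b)$.
5. If $x_2=0$, the menu is $D_0(b)$.
6. Otherwise, the menu is $\{\emptyset(b)\}$.

A digit stage yields 1 if its count exceeds $m$, and 0 otherwise. The digits, most significant first, form a number $a<2^m$. List $G$ in increasing $\le_b$-order in positions $0,\dots,2^m-1$, repeating the last element as needed. The output is entry $a$ if that is on the menu, and the least element of the menu otherwise.

There is one *override*. If the menu is open and $m+1$ guard variables hold the same stray value, whose label is $c$, then the output is $\emptyset(c)$.

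With no intervention, Rule 6 applies, or Rule 5 if $b=b^0$. So the output is $\emptyset(b)$, which therefore lies in every $O(\omega,b)$.

*Three facts.* Fix $\omega$. Let $w$ be its extension by zeros, with control values $w_1,\dots,w_4$. A variation chooses, for each variable, whether to *set* it to its value in $w$ or leave it at its expected value. A state is *reachable* if some variation leads to it. Since 0 is neither a name nor a token, $\omega$ itself sets every variable to which $w$ gives a name or a token.

A state before a guard or digit stage is *pinned* if $w$ assigns it to at least $m+1$ variables of that stage. At most one state per stage is pinned. From an unpinned state, all the counts $0,\dots,m+1$ can be obtained.

Suppose that the counts $0,\dots,m$ can all be obtained at some guard or digit stage. They lead to $m+1$ different states, while at most $m$ later states are pinned. So one of them is not a prefix of any pinned state, and from there the remaining digits can be chosen freely. This gives the first two facts below.

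**(F1)** If, on input $c\in N$, a variation reaches an unpinned state before the guard stage with menu $D$, then $O(\omega,c)\supseteq D\cap G$. (A guard count of at most $m$ avoids the override.) In particular, this holds if two different states with menu $D$ are reachable before the guard stage.

**(F2)** If $\omega$ itself gives an open menu on $b\in N$, then $O(\omega,b)$ contains every $g\in G$ with $g\le_b\omega\langle b\rangle$.

For (F2), if the override applies, then the state before the guard is unpinned, and we can use (F1). Otherwise, it suffices to obtain each number $a'$ smaller than the number $a$ given by $\omega$. Follow $\omega$ up to the first digit where they differ. There $\omega$ has a count greater than $m$, so the counts $0,\dots,m$ can all be obtained. Each yields the digit 0, and one of them leaves the remaining digits free.

Call $c\in N$ *full* if $O(\omega,c)\supseteq G$. By (1) and (F2), we have:

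**(F3)** Condition (d2) holds with $\gamma=\omega\langle b\rangle$ if all of $N$ is full. It also holds if all of $N-\{c\}$ is full and either $\omega\langle b\rangle=\emptyset(c)$, or $b=c$ and $\omega$ gives an open menu on $b$.

There are now five cases.

*Case 1: $w_2=0$, and neither $w_3$ nor $w_4$ is a name.* Every variation falls under Rule 5 or 6, so $O(\omega,b)\subseteq D_0(b)$. On an input $c\in N-\{b^0\}$, all expected values are names. Set $x_2$, and either set $x_4$ or not. This gives two states with menu $D_0(c)$, so (F1) applies. For $c=b^0$, the set $D_0(c)$ contains only $\emptyset(c)$. So (d1) holds with $j=0$ and $\gamma$ a suitable freeze. This also proves (b) for $j=0$.

*Case 2: $w_2=w_3$ is a token $j$, and $w_4$ is not a name.* Rule 3 gives $\omega\langle b\rangle=\alpha_j^i(b)$. Every variation falls under Rules 3–6, and under Rule 5 only if $b=b^0$. So $O(\omega,b)\subseteq D_j(b)$. Set $x_2$ but not $x_3$, and either set $x_4$ or not. On each $c\in N$, this gives two states with menu $D_j(c)$. So (d1) holds with $\gamma=\alpha_j^i$. Letting $\omega_j$ set just $x_2$ and $x_3$ to $j$ completes the proof of (b).

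*Case 3: $w_1,w_2$ are names $(c),(c,0)$, and $w_4$ either is not a name or equals $(c,0,0,0)$.* On an input whose label is not $c$, set $x_2$ but not $x_1$, and either set $x_4$ or not. This gives two open states, so all of $N-\{c\}$ is full. If $c=\bot$, (F3) applies at once. Otherwise, if $b\ne c$, Rule 1 gives $\omega\langle b\rangle=\emptyset(c)$. If $b=c$, then $x_1$ and $x_2$ have their expected values, so the menu is open or $\{\emptyset(c)\}$. In each case (F3) applies.

*Case 4: $w_4$ is not a name, and Cases 1–3 fail.* For each $c\in N$, we can make Rule 2 apply, regardless of $x_4$, as follows.

- Suppose that $w_2$ is a name. If $w_2\ne(c,0)$, set only $x_2$. If $w_2=(c,0)$, then $w_1\ne(c)$ because Case 3 fails; set $x_1$ and $x_2$. Either way $x_2$ is stray and Rule 1 fails.
- Suppose that $w_3$ is a name but $w_2$ is not. Set $x_3$, and also set $x_2$ if $w_3=(c,0,0)$. Then $x_3$ is stray.
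- Suppose that neither is a name. Then $w_2$ is a token and $w_3\ne w_2$, because Cases 1 and 2 fail. Set $x_2$ and $x_3$.

In the last two situations Rule 1 fails because $w_2$ is not a name. In all three, the expected value of $x_4$ is a name, so setting $x_4$ or not gives two open states. Thus all of $N$ is full, and (F3) applies. Letting $\omega_*$ set just $x_2$ to $(\bot,0)$ proves (c).

*Case 5: $w_4$ is a name, and Case 3 fails.* Whenever $x_4$ is stray, the menu is open, since Rule 1 would put us in Case 3. So every reachable state before stage 4, other than $w_4$, leads to an open state, and different ones lead to different open states.

Every $c\in N$ reaches some open state. Otherwise, its only reachable state before stage 4 would be $(c,0,0,0)=w_4$. That forces $w_1=(c)$ and $w_2=(c,0)$, which is Case 3.

Only one state before the guard stage can be pinned. So by (F1), at most one $c\in N$ is not full. If there is none, (F3) applies. Otherwise, this $c$ reaches exactly one open state $\pi$, and $\pi$ is pinned. Since $\pi$ is a name, $\omega$ itself assigns it to at least $m+1$ guard variables.

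Now run $\omega$ on $b$. If the menu is open, then either the state reached is $\pi$, so that $b=c$, or the override gives $\emptyset(c)$. Either way (F3) applies. If the menu is not open, then $x_4=w_4$ is expected, so $w_4$ has the label of $b$. There are three possibilities.

- *$b=c$.* At most two states before stage 4 are reachable from $c$. If two states before stage 3 were reachable, then $w_3$ would be unexpected at one of them, giving at least three before stage 4. So $x_1$ and $x_2$ have their expected values. The output is $\emptyset(c)$, by Rule 6, or by Rule 5 if $c=b^0$. So (F3) applies.
- *$b\ne c$ and $c\ne b^0$.* As $w_4$ does not have label $c$, only one state before stage 4 is reachable from $c$. So $w_1=(c)$ and $w_2=(c,0)$. Rule 1 gives $\emptyset(c)$, and (F3) applies.
- *$b\ne c$ and $c=b^0$.* For the same reason, $w_2=0$. So Rule 5 or 6 applies, and $\omega\langle b\rangle=\gamma(b)$ for some freeze $\gamma$. Every variation of $\gamma$ gives $\emptyset(b^0)$ on $b^0$, so (d2) holds. ∎

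**The model.** Replace each layer by its block. A world $s'$ of $M'$ *decodes* to a world of $M$ with the same visible part. Proceeding in causal order, layer $i$ gets the output that block $i$ computes on the input decoded so far. The equations of block $i$ use this input. The equation for $V_i$ is its equation in $M$, applied to the decoded values. The rank of $s'$ is the rank of its decoding.

This model is acyclic and has at most $3rm^2\le6nm^2$ new variables. A world and its decoding have the same trace.

**Proof of (i)–(iii).** By Lemma A.2(a) and (b), $A'(\emptyset)=A(\emptyset)$, the actual world decodes to $s_u$, and the new variables have actual value 0.

Let $\Omega_j$ apply $\omega_j$ to every block. By (b), $s'(\Omega_j,v)$ decodes to $s(\alpha_j,v)$, and $T'(\Omega_j)\subseteq T(\alpha_j)$. This proves (iii), including the normality condition of the outcome definition. It also shows that $T'(\emptyset)\subseteq T(\emptyset)$.

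Conversely, each $\tau\in T(\emptyset)$ is the trace of a world in $S_{(0,\dots,0),\tau}$. By (b), that world can be produced, block by block, by a freeze. So $T'(\emptyset)=T(\emptyset)$. By (c), every world in $S$ is a decoding. Since $S$ contains a world with each trace of $M$, and a world of least rank for each $v$, this completes (i) and (ii).

**Proof of (iv).** Consider a witness in $M'$ with hidden part $\omega$ and visible part $\beta$. Suppose that the resulting world decodes to $\hat s$. For each $i$, apply Lemma A.2(d) to the restriction of $\omega$ to block $i$ and the input $b_i(\hat s)$, obtaining $\gamma_i$. Let $\alpha=\bigcup_i\gamma_i$.

Then $\hat s=s(\alpha,v)$, where $v$ is the visible part of $\hat s$, and its trace fits $\beta$. So $\alpha\cup\beta$ results in $\hat s$, and AC2(a) and (c) hold in $M$. It remains to show that $T(\alpha)\subseteq T'(\omega)$.

Put $\sigma_i=j$ if (d1) was used at layer $i$ with index $j$. Otherwise put $\sigma_i=*$, and mark the exceptional input in (d2), if there is one. Let $\tau$ be the trace of $s=s(\delta,v')$, where $\delta$ is a variation of $\alpha$. Then $s$ obeys $\sigma$. Take $s^*$ as in Lemma A.1.

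I claim that at each layer, some variation of $\omega$ on block $i$ produces the output $g_i(s^*)\in G$ from the input $b_i(s^*)\in N$. If $\sigma_i\ne*$, this follows from (d1), since $s^*$ obeys $\sigma$. If $\sigma_i=*$ and the input is unmarked, it follows from the first part of (d2). If the input $c$ is marked, then $g_i(s^*)\le_c g_i(s)=\delta^i(c)$, and it follows from the second part.

Together, these variations and $V\leftarrow v'$ give a world that decodes to $s^*$. Hence $\tau\in T'(\omega)$. This completes the proof of Theorem 4.1. ∎

### A.4 The remaining results

**Proof of Corollary 4.2:** Fix a causal order of the given extension, and apply the construction of A.3 in each context, using the same $m$. The new variables, their padded ranges, and their order are the same each time. So the equations for the different contexts combine into one acyclic model. By Theorem 4.1, it is a conservative extension of $M$ with the prescribed truth values. There are only finitely many models of this size to check. ∎

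**Proof of Theorem 5.1:** I use two known results. First, for each finite signature, $\mathrm{AX}^+_{\rm rec}$ is sound and complete for Boolean combinations of counterfactuals in the acyclic models with that signature (Halpern 2000). Second, a relation on the events of a finite set of worlds that is closed under KLM 1–6 is the relation $\Rightarrow$ defined by a ranking of some subset of those worlds (Lehmann and Magidor 1992).

*Soundness.* The counterfactuals over any set $V$ of variables of a setting are those of an acyclic model on $V$, whose equations can be read from $A(\emptyset)$. So CF is sound. The KLM axioms hold for every ranking. Modus ponens preserves validity, because a setting can be padded with any missing variables.

For Exp, suppose that $\theta$ is false in some setting. By Theorem 4.1, it is false in a setting whose endogenous variables are exactly $U$. There $\theta$ and $\theta^U$ are equivalent, so $\theta^U$ is not valid.

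*Completeness.* Let $\theta$ be valid, and take $U$ as in Exp. Suppose that $\theta^U$ is not provable. Extend $\neg\theta^U$ to a maximal consistent set of Boolean combinations of counterfactuals and defaults over $U$.

By the first result, some acyclic model on $U$ agrees with this set on the counterfactuals that occur in $\theta^U$. By the second, some ranking agrees with it on the defaults, and by KLM 7 this ranking covers all worlds. Together they form a setting on exactly $U$ in which $\theta^U$, and hence $\theta$, is false. This is a contradiction. So $\theta^U$ is provable, and Exp gives $\theta$. ∎

**Proof of Theorem 5.2:** By Theorem 4.1, a formula that is not valid is false in a setting with at most $d^n2^{6nm^4}$ worlds. This number is exponential in the size of the formula. The equations and the ranking can be guessed as tables. Each basic formula can then be evaluated by exhaustive search, in time polynomial in the number of worlds and the size of the formula. So validity is in coNEXP.

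For hardness, consider a dependency quantified Boolean formula
$$\forall a_1\cdots\forall a_p\,\exists y_1(P_1)\cdots\exists y_q(P_q)\,\psi,\qquad q\ge1,$$
where each $P_j$ is a subset of $\{a_1,\dots,a_p\}$. It is true if there are functions $y_j$ of the variables in $P_j$ that make $\psi$ true for all $\vec a$. Deciding this is NEXP-complete (Peterson, Reif, and Azhar 2001).

Use binary variables $X,E,O,A_1,\dots,A_p$ and ternary variables $Y_1,\dots,Y_q$. Read $a_i$ as $A_i=1$ and $y_j$ as $Y_j=1$. Let $\delta$ say, using Eq and Pa, that:

- the equations for $X$, $E$, and each $A_i$ are the constant 0;
- $Y_j$ depends only on $E$ and the variables corresponding to $P_j$, and its equation returns 2 exactly if $E=0$;
- the equation for $O$ returns 1 exactly if either $X=E=A_1=\dots=A_p=1$, or no $Y_j$ is 2 and $\psi$ is false.

The formula $\delta$ is satisfiable and implies $X=0\wedge O=0$. I show that $\delta\wedge\mathrm{Cause}(X=0,O=0)$ is satisfiable exactly if the quantified formula is true.

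If it is true, let the $Y_j$ compute suitable functions when $E=1$, and give all worlds the same rank. Setting $X$, $E$, and all the $A_i$ to 1 satisfies AC2(a) and (c). Under $X\leftarrow0$ and any variation of the rest, either some $Y_j$ is 2, or all the $Y_j$ compute their functions and $\psi$ is true. So $O=0$, and AC2(b) holds.

Conversely, take a setting that satisfies $\delta$, and a witness in it. None of the variables above depends on an unmentioned variable, and among them $X$ affects only $O$. By AC2(a) and (b), changing $X$ changes $O$ under $\vec W\leftarrow\vec w$. So $\vec W\leftarrow\vec w$ must set $E$ and every $A_i$ to 1.

For each $\vec a$, the intervention that sets just $E$ and the $A_i$ with $a_i=1$ to 1 is then a variation of $\vec W\leftarrow\vec w$. By AC2(b), it leaves $O=0$, so $\psi$ is true. The equations for the $Y_j$ at $E=1$ are therefore the required functions. ∎
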